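# The Approximation Threshold of the Minimum Consistent OBDD Problem with Few Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $p$ positive and $m$ negative examples and a fixed variable ordering, the minimum consistent OBDD problem asks for a smallest ordered binary decision diagram that separates them. Running the greedy set cover algorithm once for each positive example achieves the ratio $p(1+\ln m)$. We show that this is optimal, including the leading constant, from constant up to almost polynomial values of $p$. For every $\epsilon>0$ there is $c>0$ such that, unless P=NP, no polynomial time algorithm achieves the ratio $(1-\epsilon)\,p\ln m$, for any prescribed, polynomial time computable $p\le m^{c/\log\log m}$. In the wider range $p\le m^c$ we rule out the ratio $p(\ln m)^{1-\epsilon}$. The factor $p$ is caused by the sharing of nodes: for fixed $p$, the smallest consistent ordered decision tree can be approximated within $1+\ln m$. For acyclic DFAs, in the first range, the threshold is $p$, which the prefix tree attains.

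## 1 Introduction

When the variable ordering is fixed, a completely specified Boolean function has a unique smallest ordered binary decision diagram (OBDD), and it is easy to compute. For a function known only on a set of examples, minimization is NP-hard [11, 18, 19]. We study how its approximability depends on the number $p$ of positive examples and the number $m$ of negative examples.

Hirata, Shimozono and Shinohara [11] gave two reductions. The first uses a single positive example and preserves the cost of MINIMUM COVER. With the present bounds for that problem [7, 8, 15], it excludes the ratio $(1-\epsilon)\ln m$. The second starts from GRAPH COLORING and uses many positive examples. It excludes the ratio $n^\epsilon$ for some $\epsilon>0$, where $n$ is the number of variables. So positive examples make the problem harder, and one may ask how much harder each of them can make it.

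Later work strengthened the coloring approach. Kristensen and Miltersen [14] obtained hardness when the input is the whole partial truth table. Improving on Pitt and Warmuth [16], Chalermsook, Laekhanukit and Nanongkai [3] showed that the minimum consistent DFA, acyclic or not, is NP-hard to approximate within $S^{1-\epsilon}$ on samples of total length $S$. This settles the exponent of the total length. As a function of $p$, however, a coloring gap stays below $p$, and it disappears when $p$ is constant. To our knowledge, no lower bound beyond $(1-\epsilon)\ln m$ was known for any constant $p$.

In this paper we show that the threshold is the product $p\ln m$. A simple algorithm attains $p(1+\ln m)$. Unless P=NP, the ratio $(1-\epsilon)p\ln m$ is impossible for $p\le m^{c/\log\log m}$, and $p(\ln m)^{1-\epsilon}$ is impossible for $p\le m^c$, where $c>0$ depends on $\epsilon$. In particular, the threshold is $2\ln m$ with two positive examples and $3\ln m$ with three. Our reductions are deterministic, and the bounds hold even if the algorithm may output a nondeterministic OBDD.

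We take from [11] the *conduit*, a long block of variables that must be tested once for each group of positive examples kept apart. We fill it with the usual encoding of MINIMUM COVER [9, 10]. Where [11] uses one such block, we use a long sequence of them. Our negative examples are spliced together from positive ones, and each forbids a combination of merges in different conduits. For a satisfiable formula, almost every conduit can be shared by all positive examples. For an unsatisfiable formula, each positive example must pass almost every conduit alone.

To obtain this gap, we read a merge as a claim about an answer in a probabilistically checkable proof. We show that a few claims from any sufficiently dense family leave only a short list of answers. This step follows the use of intersecting families by Dinur, Guruswami, Khot and Regev [5]. We replace their long code by a small family with limited independence, which allows $p$ to be almost polynomial.

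## 2 Minimum Consistent OBDD with Few Positive Examples

We begin with definitions and the upper bound. We write $[p]=\{1,\dots,p\}$, and $\log$ has base 2.

**Definition 1.** An *OBDD* over $x_1<\dots<x_n$ is a rooted acyclic graph with a 0-terminal and a 1-terminal. Each internal node is labeled with a variable and has one 0-arc and one 1-arc. The labels increase along every path. A string is *accepted* if a path from the root that agrees with it reaches the 1-terminal. The *size* is the number of internal nodes. In a *nondeterministic* OBDD a node may have any number of 0-arcs and 1-arcs. An *ordered decision tree* is an OBDD in which no internal node has two incoming arcs.

**Definition 2.** MINIMUM CONSISTENT OBDD

*Instance:* Disjoint nonempty sets $P,N\subseteq\{0,1\}^n$, with $p=|P|$ and $m=|N|$.

*Solution:* An OBDD that accepts all of $P$ and none of $N$.

*Cost:* Its size.

**Theorem 1.** MINIMUM CONSISTENT OBDD can be approximated within $p(1+\ln m)$ in polynomial time.

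**Proof.** Say that $S\subseteq[n]$ *separates* $a\in P$ if every string of $N$ differs from $a$ somewhere in $S$. The variables on the path of $a$ in an optimal OBDD separate $a$. Hence the greedy set cover algorithm [12] finds a separating set $S_a$ with $|S_a|\le(1+\ln m)\,opt$.

For $Q\subseteq P$, define a tree $D(Q,i)$ as follows. If $Q=\emptyset$, it is the 0-terminal. Otherwise let $j$ be the least index $\ge i$ in $\bigcup_{a\in Q}S_a$. If there is none, the tree is the 1-terminal. If there is one, the root tests $x_j$, and its $b$-arc leads to $D(\{a\in Q: a[j]=b\},j+1)$.

The tree $D(P,1)$ accepts each $a\in P$ along a path that tests all of $S_a$. Any accepted string follows the path of some $a\in P$, so it agrees with $a$ on $S_a$ and is not in $N$. Charge each node to a pair $(a,j)$ with $a\in Q$ and $j\in S_a$, where $x_j$ is its label. No pair is charged twice, so the size is at most $\sum_a|S_a|$. □

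This algorithm never merges two paths. The next section shows that, when $p$ is not too large, it is nevertheless the best possible.

## 3 Hardness of Improving the Greedy Ratio

We invoke two known results. In both, $\varphi$ is a 3CNF formula of length $\nu$, and $g=\lceil\log\nu\rceil$. Throughout the section, $\nu$ is assumed to be sufficiently large in terms of $\epsilon$.

**Fact 1** ([1, 4, 17]). There is a constant $q$ with the following property. For every constant $A$, one can compute from $\varphi$ in polynomial time constraints $\psi_1,\dots,\psi_d$, each on a $q$-tuple of variables over an alphabet $\Sigma$ of size $g^{O(1)}$. If $\varphi$ is satisfiable, some assignment satisfies all constraints. Otherwise no assignment satisfies more than a fraction $g^{-A}$ of them.

This is the PCP theorem with a constant number of queries, error $\delta$ and alphabet size $\mathrm{poly}(1/\delta)$, taken at $\delta=g^{-A}$. See [6, Section 1] for the known range of $\delta$.

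**Fact 2** ([7, 15]). For all constants $\epsilon,A>0$, one can compute from $\varphi$ in polynomial time a set $U$ with $|U|\ge\nu^A$, a collection of subsets with union $U$, and an integer $\kappa\ge1$. If $\varphi$ is satisfiable, at most $\kappa$ of the subsets cover $U$. Otherwise every cover has at least $(1-\epsilon)\kappa\ln|U|$ members.

The condition $|U|\ge\nu^A$ is not usually displayed. In the reduction of [15], $U$ is the product of one side of a projection game with a further set. The condition is met by starting from $\lceil\nu^A\rceil$ disjoint copies of the game, which leaves its value unchanged.

We first describe the merging of paths without reference to OBDDs.

**Definition 3.** A *route* is a sequence $r=(r_0,\dots,r_T)\in[p]^{T+1}$. A *route system* is a set $\mathcal R$ of nonconstant routes with the same $p$ and $T$.

- Mappings $f_1,\dots,f_T$ on $[p]$ *stop* $r$ if $f_t(r_{t-1})\ne f_t(r_t)$ for some $t$. We call $\mathcal R$ *$W$-colorable* if some mappings with $\sum_t|f_t([p])|\le WT$ stop all its routes.
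- Graphs $G_1,\dots,G_T$ on $[p]$ *carry* $r$ if, for every $t$, either $r_{t-1}=r_t$ or $\{r_{t-1},r_t\}$ is an edge of $G_t$. We call $\mathcal R$ *$\epsilon$-rigid* if, whenever graphs $G_1,\dots,G_T$ carry none of its routes, every $a\in[p]$ is isolated in at least $(1-\epsilon)T$ of them.

Fix $0<\epsilon<1/10$, and apply Fact 1 with $A=5q+1$. Let $\Omega=\Sigma^q$ be the set of possible answers to a constraint. We treat two settings together.

| Setting | Range of $p$ | $W$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| (A) | $p\le\nu^{1/\log\log\nu}$ | $1+\epsilon$ | $\lceil\log(1/\epsilon)\rceil$ | $1$ |
| (B) | $p\le\nu$ | $(\log\nu)^\epsilon$ | $0$ | $\lfloor\epsilon\log\log\nu\rfloor$ |

Constants hidden by $O(\cdot)$ may depend on $\epsilon$, but not on $p$.

Let $\lambda$ be least with $2^\lambda\ge\max(|\Omega|,g)$, so that $\lambda=O(\log g)$. Regard $\Omega$ as a subset of the field $F=\mathrm{GF}(2^\lambda)$, whose elements we write as bit vectors in a fixed basis. Let $k$ be the least even integer with $g^k\ge pg$. Then $g^k<pg^3$ and $2\le k\le g/2$.

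Let $\Lambda$ be the set of polynomials over $F$ of degree less than $k$. We have
$$pg\le|\Lambda|=2^{\lambda k}\le(pg)^{O(1)}.$$
An additive isomorphism with $\mathrm{GF}(2^{\lambda k})$ gives $\Lambda$ a field multiplication, which we denote by $*$. Fix distinct elements $e_1,\dots,e_p\in\Lambda$, and put $J=\Lambda\times\Lambda$. For $j=(y,z)\in J$, $a\in[p]$ and $\omega\in\Omega$, define a color
$$
\chi_j(a,\omega)=\begin{cases}\text{the first $\beta$ bits of }(z*e_a)(\omega)&\text{if the first $\alpha$ bits of $y(\omega)$ are all }0,\\ 0^\beta&\text{otherwise.}\end{cases}
$$
For $a\ne b$ and $H\subseteq J$, let
$$L(a,b,H)=\{\omega\in\Omega:\chi_j(a,\omega)=\chi_j(b,\omega)\text{ for all }j\in H\}.$$
Finally, put
$$\mu=1-2^{-\alpha}(1-2^{-\beta}),\qquad K=\left\lceil\frac{2\lambda}{\log(1/\mu)}\right\rceil .$$
In setting (A), $\mu$ is a constant in $(0,1)$ and $K=O(\log g)$. In setting (B), $1/g\le\mu\le1/4$ and $K=O(1)$. In both settings, $\mu+1/g\le\sqrt\mu$.

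**Lemma 1.** The following hold.

1. $|J|^K\le\nu^{O(1)}$.
2. For every $\omega\in\Omega$, we have $\sum_{j\in J}|\{\chi_j(a,\omega):a\in[p]\}|\le W|J|$.
3. If $a\neq b$ and $M\subseteq J$ satisfies $|M|\ge\epsilon|J|/(2p)$, then some $H\subseteq M$ has $|H|=2K$ and $|L(a,b,H)|\le g^5$.

**Proof.** (1) In both settings, $K\log|J|=O(K\log(pg))=O(\log\nu)$.

(2) The first $\alpha$ bits of $y(\omega)$ vanish for a fraction $2^{-\alpha}$ of the indices $j$. These indices use at most $2^\beta$ colors, and the others use one. The average is therefore at most $1+2^{-\alpha}(2^\beta-1)\le W$.

(3) Choose $j=(y,z)$ uniformly from $J$, and let $X_\omega$ indicate that $\chi_j(a,\omega)=\chi_j(b,\omega)$. This variable is determined by the values at $\omega$ of $y$ and $z*(e_a-e_b)$, which are independent uniform elements of $\Lambda$. Hence the $X_\omega$ are $k$-wise independent, each with mean $\mu$.

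Let $S\subseteq\Omega$ with $|S|>g^5$, and put $Y=\sum_{\omega\in S}(X_\omega-\mu)$. We use the standard moment estimate for limited independence (cf. [2]). In the expansion of $\mathbf E[Y^k]$, a term vanishes if some $\omega$ occurs in it exactly once. Each remaining term is at most 1 and involves at most $k/2$ elements of $S$. Thus
$$\mathbf E[Y^k]\le\binom{|S|}{k/2}(k/2)^k\le(2k|S|)^{k/2}\le(g|S|)^{k/2}.$$
By Markov's inequality,
$$\Pr\bigl[Y\ge|S|/g\bigr]\le\left(\frac{g^3}{|S|}\right)^{k/2}\le g^{-k}\le\frac1{pg}<\frac{\epsilon}{2p}.$$
So some $j\in M$ satisfies
$$|S\cap L(a,b,\{j\})|\le(\mu+1/g)|S|\le\sqrt\mu\,|S|.$$

Start with $S=\Omega$, and replace $S$ by this intersection as long as $|S|>g^5$. Since $\mu^{K/2}|\Omega|\le1$, at most $K$ indices are chosen. As $|M|\ge\epsilon pg^2/2\ge2K$, we can add members of $M$ until there are exactly $2K$. This can only shrink the list. □

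**Lemma 2.** In either setting, one can compute from $\varphi$ and $p$, in time $\nu^{O(1)}$, a route system $\mathcal R$ that is $W$-colorable if $\varphi$ is satisfiable and $\epsilon$-rigid otherwise.

**Proof.** Let $T=d|J|$. Identify the positions $1,\dots,T$ with the pairs $(i,j)\in[d]\times J$ in lexicographic order. The positions with first coordinate $i$ form *block* $i$.

A *plan* consists of

- an element $a\in[p]$,
- a set $I\subseteq[d]$ with $1\le|I|\le q$, and
- for each $i\in I$, an element $b_i\in[p]\setminus\{a\}$ and a set $H_i\subseteq J$ of size $2K$.

The route of the plan starts at $r_0=a$. It switches between $a$ and $b_i$ at each position $(i,j)$ with $i\in I$ and $j\in H_i$, and it does not change elsewhere. Since $|H_i|$ is even, it is back at $a$ at the end of every block. It is not constant.

Let $V_I$ be the set of variables of the constraints $\psi_i$ with $i\in I$. For an assignment $\theta$, write $\theta[i]\in\Omega$ for its values on the tuple of $\psi_i$. An assignment $\theta$ to $V_I$ *supports* the plan if

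(i) it satisfies every constraint all of whose variables lie in $V_I$, and

(ii) $\theta[i]\in L(a,b_i,H_i)$ for every $i\in I$.

Let $\mathcal R$ consist of the routes of the plans that no assignment supports. There are at most $p(1+dp|J|^{2K})^q$ plans, which is $\nu^{O(1)}$ by Lemma 1(1). Each can be tested by trying at most $|\Sigma|^{q^2}$ assignments. This gives the time bound.

Suppose that $\varphi$ is satisfiable, and let $\theta$ satisfy all constraints. Put $f_{(i,j)}(a)=\chi_j(a,\theta[i])$. By Lemma 1(2), $\sum_t|f_t([p])|\le WT$. For an unsupported plan, the restriction of $\theta$ to $V_I$ satisfies (i), so it violates (ii). Hence $f_{(i,j)}(a)\ne f_{(i,j)}(b_i)$ for some $i\in I$ and $j\in H_i$, and the route is stopped there.

Now suppose that $\mathcal R$ is not $\epsilon$-rigid. We show that $\varphi$ is satisfiable. Take graphs $G_1,\dots,G_T$ that carry no route of $\mathcal R$, and an element $a$ that has a neighbor in more than $\epsilon T$ of them.

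Call $i\in[d]$ *good* if $a$ has a neighbor in at least $\epsilon|J|/2$ graphs of block $i$. At least $\epsilon d/2$ indices are good. For each good $i$, some $b_i\ne a$ is adjacent to $a$ in at least $\epsilon|J|/(2p)$ graphs of the block. Lemma 1(3) then gives a set $H_i$ of size $2K$ such that
$$\{a,b_i\}\text{ is an edge of }G_{(i,j)}\text{ for all }j\in H_i,\qquad|L(a,b_i,H_i)|\le g^5 .$$

For each variable $x$ that occurs in a good constraint, fix one such occurrence, say in $\psi_{i(x)}$. Let $\Sigma_x$ be the set of values that the answers in $L(a,b_{i(x)},H_{i(x)})$ give to this occurrence. Then $|\Sigma_x|\le g^5$.

Let $\psi$ be a good constraint, and put $I=\{i(x):x\text{ occurs in }\psi\}$. Consider the plan formed by $a$, $I$ and the pairs $(b_i,H_i)$ chosen above. The graphs carry its route, so that route is not in $\mathcal R$, and some $\theta$ supports the plan. All variables of $\psi$ lie in $V_I$. By (i), $\theta$ satisfies $\psi$. By (ii), $\theta(x)\in\Sigma_x$ for every variable $x$ of $\psi$. In particular, all the sets $\Sigma_x$ are nonempty.

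Choose the value of each such $x$ independently and uniformly from $\Sigma_x$, and set the other variables arbitrarily. Every good constraint is satisfied with probability at least $g^{-5q}$. So some assignment satisfies a fraction at least $(\epsilon/2)g^{-5q}>g^{-(5q+1)}$ of all constraints. By Fact 1, $\varphi$ is satisfiable. □

We can now prove the main theorem. A *size function* is a function $\pi$ from positive integers to positive integers such that $\pi(m)$ is computable in time polynomial in $m$. Constant functions are included.

**Theorem 2.** For every $\epsilon>0$ there is $c>0$ such that the following hold unless P=NP. Let $\pi$ be a size function, and restrict MINIMUM CONSISTENT OBDD to instances with $p=\pi(m)$.

(a) If $\pi(m)\le m^{c/\log\log m}$ for all large $m$, no polynomial time algorithm achieves the ratio $(1-\epsilon)\,p\ln m$.

(b) If $\pi(m)\le m^{c}$ for all large $m$, no polynomial time algorithm achieves the ratio $p(\ln m)^{1-\epsilon}$.

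Both statements remain true if the algorithm may output a nondeterministic OBDD.

**Proof.** We may assume $\epsilon<1/10$. We use setting (A) for (a) and setting (B) for (b), and take the smaller of the two resulting constants $c$.

*Parameters.* Write $Z=\lceil4p/\epsilon\rceil$. By Lemma 2 there is an integer $B\ge1$, depending only on $\epsilon$, such that $|\mathcal R|+pTZ\le\nu^B$ for every $p$ allowed in the setting.

Apply Fact 2 to $\varphi$ with $A=B/\epsilon$, and put $m=\nu^B|U|$. Then
$$\ln m\le(1+\epsilon)\ln|U|,$$
and $\nu\le m\le\nu^{1/c}$ for a constant $c>0$ depending only on $\epsilon$. Put $p=\pi(m)$. In case (a) we get $p\le\nu^{1/\log\log\nu}$, and in case (b) we get $p\le\nu$. So Lemma 2 applies and yields a route system $\mathcal R$.

Take $Z$ disjoint copies of the covering instance. Call the resulting universe $U'$ and its subsets $C_1,\dots,C_\gamma$.

*Examples.* Let $\langle a\rangle$ be $a-1$ written with $\lceil\log p\rceil$ bits. A route $r$ is encoded by
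$$w(r)=\langle r_0\rangle\,1^\gamma\,\langle r_1\rangle\,1^\gamma\cdots1^\gamma\,\langle r_T\rangle .$$
The parts $\langle r_t\rangle$ are *headers*, and the $t$-th part $1^\gamma$ is *conduit* $t$. Let $w_a=w(a,\dots,a)$ and $P=\{w_1,\dots,w_p\}$. The set $N$ contains

- the string $w(r)$ for every $r\in\mathcal R$, and
- for every $a\in[p]$, $t\in[T]$ and $u\in U'$, the string $w_{a,t,u}$ obtained from $w_a$ by setting bit $h$ of conduit $t$ to 0 whenever $u\in C_h$.

The sets $P$ and $N$ are disjoint, and $|N|\le|\mathcal R|+pTZ|U|\le m$. To make $|N|$ equal to $m$, append $\lceil\log m\rceil$ zeros to every string, and add copies of one negative string with distinct nonzero suffixes. The diagram constructed below ignores the suffix, and the lower bound uses only strings with the zero suffix. We therefore omit it from the notation.

*Satisfiable formulas.* Fix a cover of $U'$ by at most $Z\kappa$ sets, and mappings $f_1,\dots,f_T$ showing that $\mathcal R$ is $W$-colorable.

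For each $t$ and each color $\xi\in f_t([p])$, build a component $(t,\xi)$. It first tests the bits of conduit $t$ that belong to the cover, and rejects if one of them is 0. It then reads the next header by a complete binary tree, which has fewer than $2p$ nodes. It rejects unless this header is $\langle b\rangle$ for some $b$ with $f_t(b)=\xi$. Otherwise it continues to component $(t+1,f_{t+1}(b))$, or accepts if $t=T$. One more tree, at the root, reads the first header $\langle a\rangle$ and continues to component $(1,f_1(a))$.

This OBDD accepts $w(r)$ exactly when the mappings do not stop $r$, and it rejects every $w_{a,t,u}$. So it is consistent. Since $4p\le\epsilon Z\kappa$, its size is at most
$$2p+(Z\kappa+2p)WT\le(1+\epsilon)Z\kappa WT.\tag{1}$$

*Unsatisfiable formulas.* Let $D$ be any consistent nondeterministic OBDD. Fix an accepting path for each $w_a$. Let $D_{a,t}$ be the set of nodes on this path that test bits of conduit $t$. The sets $C_h$ corresponding to these bits cover $U'$, since otherwise the same path would accept some $w_{a,t,u}$. Hence
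$$|D_{a,t}|\ge(1-\epsilon)Z\kappa\ln|U|>0 .$$

Join distinct $a$ and $b$ in $G_t$ if $D_{a,t}\cap D_{b,t}\neq\emptyset$. Suppose that these graphs carry a route $r$. Then we can choose a node $v_t\in D_{r_{t-1},t}\cap D_{r_t,t}$ for every $t$. Follow the path of $w_{r_0}$ from the root to $v_1$, then the path of $w_{r_1}$ from $v_1$ to $v_2$, and so on. Finish along the path of $w_{r_T}$ from $v_T$ to the 1-terminal.

The piece taken from $w_{r_t}$ tests only header $t$ and the conduits next to it, where $w_{r_t}$ and $w(r)$ agree. Thus $D$ accepts $w(r)$, and $r\notin\mathcal R$.

The graphs therefore carry no route of $\mathcal R$. By rigidity, $a$ is isolated in $G_t$ for at least $(1-\epsilon)pT$ pairs $(a,t)$. The sets $D_{a,t}$ of these pairs are disjoint. So the size of $D$ is at least
$$(1-\epsilon)^2\,pTZ\kappa\ln|U|.\tag{2}$$

*The ratio.* The quotient of (2) by (1) is at least
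$$\frac{(1-\epsilon)^2}{(1+\epsilon)^2}\cdot\frac{p\ln m}{W}\ \ge\ (1-4\epsilon)\frac{p\ln m}{W}.$$
In setting (A) this is at least $(1-5\epsilon)p\ln m$. In setting (B) we have $W\le(2\ln m)^\epsilon$, so it is at least $p(\ln m)^{1-2\epsilon}$ for large $\nu$. An algorithm with a smaller ratio would decide whether $\varphi$ is satisfiable. Running the argument with $\epsilon/6$ in place of $\epsilon$ proves the theorem. □

## 4 Decision Trees and Acyclic DFAs

In this section we separate the two factors of $p\ln m$. If paths may not merge and $p$ is fixed, the factor $p$ disappears. If variables may not be skipped, the factor $\ln m$ disappears.

**Theorem 3.** For every fixed $p$, the smallest ordered decision tree consistent with $P$ and $N$ can be approximated within $1+\ln m$ in polynomial time.

**Proof.** In an optimal tree, we may assume that every arc used by no positive example leads to the 0-terminal. Call an internal node a *fork* if positive examples use both its arcs, and a *check* otherwise. There are at most $p-1$ forks. Bypassing all checks leaves a tree of forks, the *skeleton*, to which we add an arc entering the root. We enumerate all $(n+1)^{O(p)}$ possible skeletons.

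Fix a skeleton. A possible check is a pair $(e,x_j)$ of an arc and a variable such that

- all positive examples using $e$ agree on $x_j$, and
- $x_j$ lies strictly between the variables at the ends of $e$, where an end without a variable imposes no condition.

The pair *covers* the negative examples that use $e$ in the skeleton and have the opposite value of $x_j$.

Insert any set of such checks, in increasing order on each arc. The result is an ordered tree that accepts $P$ and rejects exactly the covered members of $N$. Finding the fewest checks is thus a covering problem on $m$ elements. Apply the greedy algorithm to every skeleton for which a cover exists, and output the smallest tree found. □

Next we consider acyclic DFAs over $\{0,1\}$, with partial transition functions and with size measured in states. The examples may now have different lengths. If the longest positive example has length $n$, then the prefix tree of $P$ has at most $pn+1$ states, while every consistent acyclic DFA has at least $n+1$. So the prefix tree achieves the ratio $p$ without looking at $N$.

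**Theorem 4.** For every $\epsilon>0$ there is $c>0$ such that the following hold unless P=NP. Let $\pi$ be a size function, and restrict the minimum consistent acyclic DFA problem to instances with $p=\pi(m)$.

(a) If $\pi(m)\le m^{c/\log\log m}$ for all large $m$, no polynomial time algorithm achieves the ratio $(1-\epsilon)p$.

(b) If $\pi(m)\le m^c$ for all large $m$, no polynomial time algorithm achieves the ratio $p/(\ln m)^\epsilon$.

Both statements remain true if the algorithm may output an NFA, possibly with cycles.

**Proof.** Use the strings $w(r)$ of Theorem 2 with conduits of length $\gamma=\lceil4p/\epsilon\rceil$, and with no covering instance or suffix. Let $n$ be their common length, and let $P=\{w_1,\dots,w_p\}$. Put into $N$ the strings $w(r)$ with $r\in\mathcal R$. Also put in every string of length other than $n$ that consists of a prefix of a positive example followed by a suffix of a positive example.

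For every $p$ allowed in the setting, $|N|\le\nu^B$ with an integer $B$ depending only on $\epsilon$. Take $m=\nu^B$, $c=1/B$ and $p=\pi(m)$. Fill $N$ up to size $m$ with the strings $0^{2n+1},0^{2n+2},\dots$.

If $\varphi$ is satisfiable, use the construction that led to (1), testing every bit of each conduit. After deleting the 0-terminal, it is an acyclic DFA with at most
$$2p+(\gamma+2p)WT\le(1+\epsilon)\gamma WT$$
states. It accepts only strings of length $n$, and it is consistent.

If $\varphi$ is unsatisfiable, take a consistent NFA and fix an accepting run for each $w_a$. No state occurs at two different input positions, whether in one of these runs or in two. Otherwise, joining the runs at that state would accept a negative string of length other than $n$.

Let $D_{a,t}$ be the set of the $\gamma$ states from which the run of $w_a$ reads conduit $t$. These sets are disjoint for different $t$, and a state shared by $D_{a,t}$ and $D_{b,t}$ occurs at the same position in both runs. The splicing argument that led to (2) therefore applies, and it gives at least $(1-\epsilon)pT\gamma$ states.

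The quotient of the two bounds is at least $(1-2\epsilon)p/W$. Rescaling $\epsilon$ as before completes the proof. □

## 5 Conclusion

For a fixed variable ordering and $p\le m^{o(1/\log\log m)}$, the approximation threshold of MINIMUM CONSISTENT OBDD is $p\ln m$, unless P=NP. Each positive example adds a full $\ln m$ to the bound that [11] obtains from a single one. Exchanging the terminals gives the same threshold with the roles of $P$ and $N$ reversed.

We have not determined the threshold for larger $p$. For $p\le m^c$, our bounds differ by a factor of about $(\ln m)^\epsilon$, and for $p>m^c$ we prove no new bound. In particular, we do not improve the bounds stated in terms of the total sample length.

The term $\log\log m$ in Theorem 2(a) has a single source. A route makes $\Theta(\log\log m)$ switches, and each switch multiplies the number of negative examples by a polynomial in $p$ and $\log m$. A version of Lemma 2 with $W=1+\epsilon$ and a polynomial range of $p$ would extend the exact threshold to $p\le m^c$. This appears related to the hardness of coloring hypergraphs of constant uniformity [13], and we leave it open.
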